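# Optimal Scores, Saturated Encoders: Almost-Sure Score–Encoder Separation in Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive similarity score can ignore modality-specific nuisance that its encoders still carry. For linear encoders with expected-norm normalization and a learned temperature, this separation was known to survive in the limit on an open set of initializations. We determine what happens from almost every initialization, for jointly Gaussian views, every output dimension, and every initial temperature. Population gradient flow converges exponentially fast to a global minimizer. The limiting nuisance blocks of the encoders have total rank exactly $\min\{(d-r)_+,\,d_1+d_2-2r\}$, where $d$ is the output dimension, $r$ is the shared dimension, and $d_1,d_2$ are the input dimensions. Nuisance therefore takes every spare output dimension that it can fill. We also show that every bounded-temperature trajectory removes nuisance from the score either exponentially fast or at rate exactly $1/t$.

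## 1 Introduction

Two encoders trained by a contrastive loss are compared only through an inner product. Whatever one encoder writes orthogonally to the outputs of the other has no effect on retrieval. Anonymous (2026) calls this *score–encoder separation* and studies it along population gradient flow in a spiked Gaussian model.

The main theorem of that paper says that the nuisance blocks of the score tend to zero when temperature is bounded. Under dimension conditions, generic trajectories have bounded temperature and keep at least one shared direction. Three questions remain. Is the whole shared signal learned? How fast is the score denoised? Does encoder nuisance survive in the limit for typical initializations, or only near specially constructed optima?

We answer all three. Saddle avoidance alone cannot do this, because states with nuisance-free encoders include global minimizers. We must show that the flow almost surely avoids part of the optimal set. In addition, the vector field is not Lipschitz at rank-one encoders, temperature can diverge, and normalization destroys the imbalance conservation law of linear networks.

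We prove the following.

- **Optimality and speed.** Almost every trajectory converges exponentially to a global minimizer. The spiked covariance assumption and the conditions $d\ge2$, $d_1-r\ge2$, $d_2-r\ge2$ are removed.
- **An exact law for encoder nuisance.** The limiting nuisance ranks almost surely exhaust the available capacity. When both views contain nuisance, some nuisance survives as soon as $d>r$, and it survives in both encoders when $d>\max(d_1,d_2)$. Both thresholds are sharp.
- **Rates without genericity.** On every bounded-temperature trajectory, the off-signal score decays exponentially or is asymptotic in norm to a positive multiple of $1/t$. The second case occurs, on a null set.

## 2 Related Work

Anonymous (2026) is the closest work. We take from it the objective, the flow identities, the logarithmic regularity of the normalizer, the argument for a positive temperature floor, and the time change at infinite temperature. The facts we need are reproved for general covariances. That paper also gives the algebraic capacity bound that we show is almost surely saturated. Nakada et al. (2023) and Baptista et al. (2025) relate linear contrastive minimizers to low-rank approximation. Ren & Li (2023) study alignment and balancing along contrastive training.

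For linear networks without normalization or temperature, critical points and generic convergence are well studied (Baldi & Hornik, 1989; Bah et al., 2022). Imbalance between the factors gives exponential rates (Min et al., 2021; Xiong et al., 2023; Zhang & Peyré, 2026), but it is not conserved by our flow. Josz & Ouyang (2026) compute Łojasiewicz exponents for matrix factorization, including the degenerate exponent $3/4$ that reappears below. They also obtain linear convergence from a structured initialization.

Our tools have several antecedents. Choi & Hung (2023) describe fast and slow convergence for analytic flows. We use an ODE lemma of the type in Merle & Zaag (1998) and a perturbed Łojasiewicz argument as in Huang & Takáč (2001). Invariant cones underlie strict-saddle avoidance (Lee et al., 2019), and Achour et al. (2025) reveal instability at degenerate saddles by rescaling. Their theorem concerns smooth functions whose leading Taylor term has isolated critical directions. Our rescaling is applied at minimizers of a nonsmooth objective, where critical directions need not be isolated.

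## 3 Problem Setup

### 3.1 A Gaussian two-modality model

Let $(X,Y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ be centered and jointly Gaussian. Throughout, we assume only
$$d_1,d_2\ge2,\qquad \Sigma_x,\Sigma_y\succ0,\qquad r=\operatorname{rank}\Sigma_{yx}\ge1,$$
where $\Sigma_{yx}=\mathbb E[YX^\top]$. Choose $L_x,L_y$ with $L_xL_x^\top=\Sigma_x$, $L_yL_y^\top=\Sigma_y$, and
$$\mathsf C=L_y^{-1}\Sigma_{yx}L_x^{-\top}=\operatorname{diag}(\rho_1,\dots,\rho_r,0)\in\mathbb R^{d_2\times d_1},\qquad \rho_1\ge\dots\ge\rho_r>0 .$$
The $\rho_i$ are the canonical correlations, and ties are allowed. The first $r$ coordinates of $L_x^{-1}X$ and $L_y^{-1}Y$ are *signal*. The remaining coordinates are independent of the other view and are *nuisance*.

### 3.2 Score, encoders, and signal–nuisance blocks

For $d\ge1$, take nonzero encoders $W_A\in\mathbb R^{d\times d_1}$, $W_B\in\mathbb R^{d\times d_2}$ and a temperature $\tau>0$. Set
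$$N_A=\mathbb E|W_AX|,\quad N_B=\mathbb E|W_BY|,\quad \alpha=(\tau N_AN_B)^{-1},\quad M=W_B^\top W_A .$$
The score is $S(X,Y)=\alpha Y^\top MX$. With independent copies $X',Y'$, the loss is
$$\mathcal L=-2\,\mathbb E S(X,Y)+\mathbb E_X\log\mathbb E_{Y'}e^{S(X,Y')}+\mathbb E_Y\log\mathbb E_{X'}e^{S(X',Y)}. \tag{1}$$
Split the encoders and the whitened score into signal and nuisance parts:
$$W_AL_x=[W_{A,s}\ \ W_{A,\perp}],\quad W_BL_y=[W_{B,s}\ \ W_{B,\perp}],\quad Z=\alpha L_y^\top ML_x=\begin{pmatrix}Z_{ss}&Z_{sn}\\ Z_{ns}&Z_{nn}\end{pmatrix}.$$
The *nuisance ranks* of a state are $q_A=\operatorname{rank}W_{A,\perp}$ and $q_B=\operatorname{rank}W_{B,\perp}$.

The spiked model of Anonymous (2026), with measurement-noise variance $\sigma^2$, is a special case with $\rho_i=(1+\sigma^2)^{-1}$. There, each block above is a positive scalar multiple of the corresponding block in that paper.

### 3.3 Population gradient flow

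The state $\theta=(W_A,W_B,\tau)$ follows the Euclidean flow $\dot\theta=-\nabla\mathcal L(\theta)$. Positive rescaling of an encoder leaves $\mathcal L$ unchanged, so both Frobenius norms are conserved. We fix them at arbitrary $C_A,C_B>0$. Let $\mathcal M$ be the product of the two spheres, let $\mathcal X=\mathcal M\times(0,\infty)$, and let $D=\dim\mathcal X$.

An initialization is *generic* if $\tau(0)=\tau_0>0$ is fixed and the law of the encoders is absolutely continuous on $\mathcal M$.

## 4 Main Results

We first quantify score denoising on every bounded-temperature trajectory. We then identify the limit of almost every trajectory and derive its consequences.

### 4.1 Rates of off-signal score removal

**Theorem 1 (Two rates under bounded temperature).** *Every trajectory exists for all $t\ge0$ and has $\inf_t\tau(t)>0$. If $\tau$ is bounded, the trajectory converges to a critical point $\bar\theta$, and exactly one of the following holds.*

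*(i) (Fast.) The quantities $|\theta(t)-\bar\theta|$, $\|Z_{sn}\|$, $\|Z_{ns}\|$, and $\|Z_{nn}\|$ are $O(e^{-ct})$ for some $c>0$.*

*(ii) (Slow.) The product $t\|Z_{nn}(t)\|$ has a finite positive limit, and $\|Z_{sn}\|+\|Z_{ns}\|=O(t^{-3/2})$.*

### 4.2 Almost-sure optimality and capacity saturation

**Theorem 2 (Optimal score, saturated encoders).** *For every $d\ge1$ and $C_A,C_B,\tau_0>0$, a generic initialization almost surely has the following properties.*

*(i) Temperature is bounded, and the trajectory is fast.*

*(ii) The limit is a global minimizer, with loss $-\sum_{i\le\min(d,r)}\rho_i^2$. If $d\ge r$, then $\alpha M\to\Sigma_y^{-1}\Sigma_{yx}\Sigma_x^{-1}$.*

*(iii) The nuisance ranks of the limit satisfy*
$$q_A+q_B=\min\{(d-r)_+,\ d_1+d_2-2r\}. \tag{2}$$

**The mechanism: an unused dimension is unstable.** Suppose a minimizer leaves one output direction empty. Let $u$ and $v$ be nuisance amplitudes that the two encoders place in it. The excess loss is proportional to $(uv)^2$, so only one amplitude needs to vanish. For both to vanish, they must decay together at rate $t^{-1/2}$. Such a trajectory is unstable under $(u,v)\mapsto((1+\epsilon)u,(1-\epsilon)v)$, which lowers the loss at second order.

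Appendix B proves an exact matrix version of this local picture at every critical point. Appendix C turns it into an almost-sure statement.

### 4.3 Encoder persistence and sharpness

Combining (2) with $q_A\le d_1-r$ and $q_B\le d_2-r$ gives the next result.

**Corollary 3 (Almost-sure separation).** *Suppose $d_1,d_2>r$. Under generic initialization, almost surely:*

*(i) if $d\le r$, both encoder nuisance blocks tend to zero exponentially;*

*(ii) if $d>r$, at least one has a nonzero limit;*

*(iii) if $d>\max(d_1,d_2)$, both have nonzero limits, with $q_A\ge\min(d-d_2,d_1-r)$ and $q_B\ge\min(d-d_1,d_2-r)$.*

**Proposition 4 (Sharpness).** *(i) Suppose $d,d_1,d_2>r$. Let $0\le q_A\le d_1-r$ and $0\le q_B\le d_2-r$ be integers satisfying (2). For every sufficiently small $\tau_0$, a nonempty open set of initial encoders has these limiting ranks. (ii) There are instances of the model with slow trajectories.*

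For example, if $r<d\le d_2$, the split $(0,d-r)$ has positive probability under uniform initialization at small $\tau_0$. The same holds with the views exchanged, so the threshold in Corollary 3(iii) cannot be lowered.

### 4.4 A consequence for compression

For $d\ge r$, the limiting encoders almost surely have ranks $r+q_A$ and $r+q_B$, while the score has rank $r$. Preserving all scores by linear maps therefore takes $2r$ coordinates across the two views. Reconstructing both encoder outputs takes exactly $\min(d+r,\,d_1+d_2)$. This determines the almost-sure size of the gap identified in Proposition 6 of Anonymous (2026).

## 5 Discussion

Output capacity forces nuisance retention in this model. Anonymous (2026, Table 3) reports simulations with $r=3$ and $d_1=d_2=20$. At $d=3,4,5$, respectively zero, one, and two encoders keep visible nuisance, consistent with the totals $0,1,2$ in (2). At $d=25$, our result gives total rank $22$, with rank at least $5$ in each encoder, at every initial temperature.

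**Limitations.** The results concern linear encoders, Gaussian data, and continuous-time population training. The exponential rate depends on the trajectory. We give no lower bound on the size of the surviving nuisance, and the simulations just cited indicate that it can be extremely small at high initial temperature. We ran no new experiments.

## A Loss, Regularity, and Convergence

Norms are Euclidean or Frobenius, and derivatives of norms are taken almost everywhere. Positive constants $c,C$ may change from line to line.

### A.1 Flow identities

Given one view, the score against an independent candidate is a centered Gaussian. Each logarithmic term in (1) therefore equals $\frac12\|Z\|^2$, and
$$\mathcal L=\|Z-\mathsf C\|^2-\|\mathsf C\|^2 .$$
By dominated convergence, $N_A$ is $C^1$ away from zero, with gradient $R_A=\mathbb E[W_AXX^\top/|W_AX|]$. Define $R_B$ likewise. On $\mathcal M$, both normalizers are bounded above and away from zero.

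Put $P=\Sigma_{yx}-\alpha\Sigma_yM\Sigma_x$ and $\Delta=\mathcal L+\|Z\|^2$. Differentiation gives
$$\dot W_A=2\alpha W_BP+\frac{\Delta}{N_A}R_A,\qquad \dot W_B=2\alpha W_AP^\top+\frac{\Delta}{N_B}R_B,\qquad \frac{d\tau^2}{dt}=2\Delta. \tag{3}$$
The matrices $\mathcal Q_i=R_iW_i^\top/N_i$, for $i\in\{A,B\}$, are positive semidefinite with trace one. The imbalance $Q=W_AW_A^\top-W_BW_B^\top$ satisfies
$$\dot Q=\frac{d\tau^2}{dt}\,(\mathcal Q_A-\mathcal Q_B). \tag{4}$$

### A.2 Regularity and transport of volume

For $d\ge2$, let $\varsigma(\theta)$ be the smaller of the second singular values $\sigma_2(W_A)$ and $\sigma_2(W_B)$. For $d=1$, let $\varsigma=1$. Put $\chi=\log(2+1/\varsigma)$. Call a map $F$ *log-regular* if, on compact sets of states,
$$|F(\theta)-F(\theta')|\le C\,|\theta-\theta'|\,\log\Big(2+\frac1{\varsigma(\theta)+|\theta-\theta'|}\Big). \tag{5}$$

**Lemma A.1.** *The maps $R_A,R_B$ are log-regular on nonzero encoders, and $e^{\chi/2}$ is integrable on $\mathcal M$.*

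*Proof.* For $d=1$, $N_A=(2W_A\Sigma_xW_A^\top/\pi)^{1/2}$ is smooth. Let $d\ge2$ and $\delta=|\theta-\theta'|$. The inequality
$$\Big|\frac a{|a|}-\frac b{|b|}\Big|\le\frac{4|a-b|}{|a|+|a-b|}$$
gives
$$\|R_A(W_A)-R_A(W_A')\|\le4\delta\,\mathbb E\frac{|X|^2}{|W_AX|+\delta|X|}\le C\delta\,\mathbb E\frac{|\zeta|^2}{|\zeta_1|+(\varsigma+\delta)|\zeta_2|}.$$
Here $\zeta$ is standard Gaussian in the right singular basis of $W_AL_x$. Integrating first in $\zeta_1$ proves (5).

For integrability, $\sigma_1(W)\sigma_2(W)\ge|W_{11}W_{22}-W_{12}W_{21}|$. The power $-1/2$ of the right side is locally integrable and homogeneous, hence integrable on spheres. ∎

The field (3) is thus log-regular. Osgood's criterion gives a continuous local flow, unique in both time directions. The next lemma uses a standard argument for exponentially integrable divergence (cf. Clop et al., 2016).

**Lemma A.2.** *Let $F$ be a log-regular vector field on $\mathcal X$, equipped with a smooth volume.*

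*(i) Preimages of null sets under its finite-time flow maps are null.*

*(ii) If $\operatorname{div}F\ge0$ almost everywhere in an open set, the flow does not decrease the volume of a compact set while that set stays inside.*

*Proof.* By subdivision and injectivity, it suffices to work for a short time in a chart where the volume is Lebesgue measure. Difference quotients of $F$ are bounded by $C\chi$, so $F\in W^{1,1}_{\rm loc}$. By Jensen's inequality, its mollifications satisfy $\int e^{c|\operatorname{div}F_\epsilon|}\le C$ uniformly. Their flows converge uniformly to that of $F$, by Osgood's estimate.

Let $m(t)$ be the volume of the preimage of an open set under the flow of $F_\epsilon$. Liouville's formula and Jensen's inequality give $|\dot m|\le Cm\log(C/m)$. Hence $m(t)\le Cm(0)^{\exp(-Ct)}$. Fatou's lemma transfers this bound to $F$, which proves (i).

For (ii), the mollified fields have nonnegative divergence. Their images of a compact set eventually lie in any given neighborhood of its image under the flow of $F$. ∎

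### A.3 Convergence or temperature escape

We use Theorem 1 of Kurdyka (1998) in the following form. If $F>0$ is $C^1$ and semialgebraic on a bounded open set, there is a positive increasing $C^1$ function $\psi$ with $|\nabla(\psi\circ F)|\ge c$ wherever $F$ is small enough. Consequently, a curve in that set along which $F\downarrow0$ and $\dot F\le-c|\nabla F|\cdot\text{speed}$ has finite length.

**Lemma A.3.** *Every trajectory is global. Either it converges to a critical point in $\mathcal X$, or $\mathcal L\ge0$ at all times and $\tau\uparrow\infty$.*

*Proof.* Suppose $\tau$ is unbounded. Then $Z\to0$ along a sequence of times, so monotonicity of the loss gives $\mathcal L\ge0$ throughout. Thus $\Delta\ge0$ and $\tau\uparrow\infty$. Since $\Delta$ is bounded, the trajectory is global.

Suppose $\tau$ is bounded on the maximal interval. In the variables $(W_A,W_B,1/\alpha)$, the loss is rational and the trajectory is bounded. This change of variables and its inverse have bounded derivatives along the trajectory. Applying Kurdyka's inequality to $\mathcal L-\lim\mathcal L$ gives finite length, and hence a limit $\bar\theta$.

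We exclude $\bar\tau=0$ following Anonymous (2026, Lemma C.2). If $\bar\tau=0$, boundedness of $Z$ forces $\bar W_B^\top\bar W_A=0$. Let $\Pi$ project orthogonally onto the range of $\bar W_A$. Then
$$\varrho=\|(I-\Pi)W_A\|^2+\|\Pi W_B\|^2+\tau^2=C_A^2-\operatorname{tr}(\Pi Q)+\tau^2$$
is positive and tends to zero. By (4),
$$\dot\varrho=2\Delta\,[\operatorname{tr}((I-\Pi)\mathcal Q_A)+\operatorname{tr}(\Pi\mathcal Q_B)].$$
The first trace equals $\langle R_A(W_A)-R_A(\Pi W_A),(I-\Pi)W_A\rangle/N_A$, which is $O(\varrho\log(1/\varrho))$ by (5). The second obeys the same bound. Finite length gives $\int|\Delta|<\infty$, so $\log\log(1/\varrho)$ stays bounded on a tail. This is a contradiction.

Thus $\bar\theta\in\mathcal X$, the trajectory is global, and its limit is critical. ∎

## B Local Structure and Proof of the Rate Theorem

### B.1 A normal form at every critical point

**Lemma B.1.** *Let $\bar\theta$ be a critical point with $k=\operatorname{rank}\bar Z$ and nuisance ranks $q_A,q_B$. Then $m=d-k-q_A-q_B\ge0$. There is a $C^1$ chart $\phi=(w,x,z)$ of $\mathcal X$ centered at $\bar\theta$, with*
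$$x=(u,v)\in\mathbb R^{m\times(d_1-r-q_A)}\times\mathbb R^{m\times(d_2-r-q_B)},$$
*in which*
$$\mathcal L=\mathcal L(\bar\theta)+\tfrac12w^\top\Lambda w+f(x),\qquad f(x)=\|v^\top u\|^2,$$
$$\dot\phi=-G(\phi)\,g,\qquad g=(\Lambda w,\nabla f(x),0). \tag{6}$$
*The chart has the following properties.*

*(a) The constant symmetric matrix $\Lambda$ is invertible. It is positive definite exactly when $\bar\theta$ is a global minimizer.*

*(b) The matrix $G$ is symmetric, uniformly positive definite, and log-regular.*

*(c) On $\{w=0\}$, we have $Z_{sn}=0$, $Z_{ns}=0$, and $\|Z_{nn}\|^2=f(x)$. The nuisance ranks there are $q_A+\operatorname{rank}u$ and $q_B+\operatorname{rank}v$.*

*Proof.* Empty blocks are allowed. We use the Morse lemma with parameters: if a smooth $F(w,p)$ has $\partial_wF(0,p)\equiv0$ and a nondegenerate $w$-Hessian at $(0,p_0)$, then a $p$-dependent change of $w$ fixing $w=0$ turns $F$ into $F(0,p)$ plus its quadratic part in $w$ at $p_0$.

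**Step 1 (critical points).** Put $A=\alpha W_AL_x$ and $B=W_BL_y$, so that $Z=B^\top A$ and $\mathcal L$ is a polynomial in $(A,B)$. The map $\theta\mapsto(A,B)$ is a $C^1$ diffeomorphism onto the hypersurface
$$\mathcal H=\{A\ne0,\ \|BL_y^{-1}\|=C_B\}.$$
The loss is constant on the curves $(cA,B/c)$, which are transverse to $\mathcal H$. So $(\bar A,\bar B)$ is an unconstrained critical point:
$$\bar B(\mathsf C-\bar Z)=0,\qquad \bar A(\mathsf C-\bar Z)^\top=0.$$
Hence $\bar Z$ and $\mathsf C-\bar Z$ have orthogonal row spaces and orthogonal column spaces. After rotating the signal coordinates,
$$\mathsf C=\operatorname{diag}(\mathsf C_1,\mathsf C_2,0),\qquad \bar Z=\operatorname{diag}(\mathsf C_1,0,0),$$
with positive diagonal blocks of sizes $k$ and $r-k$. The middle column blocks of $\bar A$ and $\bar B$ vanish. We work with unconstrained $(A,B)$ until Step 5.

**Step 2 (coordinates).** For a matrix $\Omega$ with $k$ columns, write $\hat\Omega=\left(\begin{smallmatrix}0&-\Omega^\top\\ \Omega&0\end{smallmatrix}\right)$. Let $\Omega_0$ range over the solutions of $\mathsf C_2\Omega_0=\Omega_0\mathsf C_1$, padded with zero rows as needed. Let $(\Omega_1,\Omega_2)\in\mathbb R^{(d_1-k)\times k}\times\mathbb R^{(d_2-k)\times k}$ range over the orthogonal complement of the pairs $(\Omega_0,\Omega_0)$. Put $O_i=e^{\hat\Omega_0}e^{\hat\Omega_i}$.

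Since $\mathsf C_1$ is invertible, the inverse function theorem shows that
$$Z=O_2\operatorname{diag}(Z_1,Z')\,O_1^\top$$
is a smooth local parametrization of all matrices near $\bar Z$. Write $AO_1=[A_1\ A']$ and $BO_2=[B_1\ B']$. Then $B_1^\top A_1=Z_1$, $B_1^\top A'=0$, and $A_1^\top B'=0$.

As $Z_1$ is invertible, $\ker B_1^\top$ and $\ker A_1^\top$ have smooth bases $E_A,E_B$ with $E_B^\top E_A=I_{d-k}$. Write
$$A'=E_A[S_A\ \ U],\qquad B'=E_B[S_B\ \ V],\qquad Z'=[S_B\ \ V]^\top[S_A\ \ U],$$
where $S_A,S_B$ have $r-k$ columns. The variables $\Omega_0,\Omega_1,\Omega_2,A_1,B_1,S_A,S_B,U,V$ form a chart. The map $(A_1,B_1)\mapsto Z_1$ is a submersion, so we replace $(A_1,B_1)$ by $Z_1$ and further coordinates. The loss does not depend on these further coordinates. It does not depend on $\Omega_0$ either, because these rotations preserve $\mathsf C$.

**Step 3 (first reduction).** Let $w'=(Z_1-\mathsf C_1,\Omega_1,\Omega_2,S_A,S_B)$, and take $\Omega_0=0$ in the computation. At $w'=0$, the residual $Z-\mathsf C$ is $\operatorname{diag}(0,-\mathsf C_2,V^\top U)$. First variations of $Z$ in $w'$ have zero $(2,2)$ and $(3,3)$ blocks. Thus $\partial_{w'}\mathcal L=0$ there, for all $U,V$.

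At the base point, $\bar V^\top\bar U=0$. With $\mathsf C'=\operatorname{diag}(\mathsf C_2,0)$, the quadratic part in $w'$ is
$$\begin{aligned}&\|Z_1-\mathsf C_1\|^2+\|\Omega_1\mathsf C_1\|^2+\|\Omega_2\mathsf C_1\|^2-2\operatorname{tr}(\mathsf C_1\Omega_2^\top\mathsf C'\Omega_1)\\ &\qquad+\|\bar V^\top S_A\|^2+\|\bar U^\top S_B\|^2-2\operatorname{tr}(\mathsf C_2S_B^\top S_A).\end{aligned}$$

The $\Omega$ terms split into positive squares and binary forms $\rho^2(a^2+b^2)-2\rho\rho'ab$, where $\rho$ is an entry of $\mathsf C_1$ and $\rho'$ is an entry of $\mathsf C_2$. Such a form is indefinite exactly when $\rho'>\rho$. It is degenerate only when $\rho=\rho'$, in the direction $a=b$, which was assigned to $\Omega_0$.

The matrices $\bar U\bar U^\top$ and $\bar V\bar V^\top$ have zero product. In a common eigenbasis, the $S$ terms split into forms $\mu a^2+\mu'b^2-2\rho'ab$ with $\mu\mu'=0$. These are nondegenerate and indefinite. They are present exactly when $k<\min(d,r)$.

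The whole quadratic part is therefore nondegenerate. It is positive definite exactly when $\mathsf C_1$ consists of the $\min(d,r)$ largest correlations. By the Eckart–Young theorem, this is global optimality. The Morse lemma reduces $\mathcal L-\mathcal L(\bar\theta)$ to this form plus $\|V^\top U\|^2$. On $\{w'=0\}$, we have $Z_{sn}=0$, $Z_{ns}=0$, and $Z_{nn}=V^\top U$, and the nuisance ranks are those of $U$ and $V$.

**Step 4 (second reduction).** The ranges of $\bar U$ and $\bar V$ are orthogonal in $\mathbb R^{d-k}$, so $m\ge0$. Take as coordinates the top-$q_A$ eigenspace of $U^\top U$ and the top-$q_B$ eigenspace of $V^\top V$. In smooth orthonormal frames adapted to these spaces, $U$ and $V$ become $[U_1\ U_2]$ and $[V_1\ V_2]$, with $U_1^\top U_2=0$ and $V_1^\top V_2=0$.

The matrix $[U_1\ V_1]$ has full column rank. Let $E$ be a smooth orthonormal basis of the orthogonal complement of its range, and set
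$$w_1=V_1^\top U_1,\quad w_2=V_1^\top U_2,\quad w_3=U_1^\top V_2,\quad u=E^\top U_2,\quad v=E^\top V_2 .$$
Given $(U_1,V_1)$, the pair $(w_2,u)$ parametrizes $U_2$ linearly, and $(w_3,v)$ parametrizes $V_2$ linearly. The map $(U_1,V_1)\mapsto w_1$ is a submersion. So these variables extend to a chart, in which
$$\|V^\top U\|^2=|w_1|^2+|w_2|^2+|w_3|^2+\big\|v^\top u+O(|w_2||w_3|)\big\|^2 .$$
A second use of the Morse lemma gives the stated form of $\mathcal L$, together with (a) and (c). Here $w=(w',w_1,w_2,w_3)$, and $z$ collects the unused coordinates.

**Step 5 (return to $\mathcal X$).** The curve $(c\bar A,\bar B/c)$ consists of critical points with unchanged nuisance ranks. It therefore lies in $\{w=0,x=0\}$. Since it is transverse to $\mathcal H$, we can solve the equation of $\mathcal H$ for one $z$ coordinate without changing the form of $\mathcal L$.

The resulting chart is a smooth map composed with $\theta\mapsto(A,B)$. Its derivative is log-regular by Lemma A.1, and so is $G=D\phi\,D\phi^\top$. ∎

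We shrink each chart to a ball of diameter less than $1/e$ and write $\mathcal S=\{w=0,\ x=0\}$.

### B.2 Fast and slow trajectories

**Lemma B.2.** *Let $w\to0$ and $h\ge0$ satisfy*
$$\dot w=\gamma(t)Jw+o(|w|)+O(h),\qquad \dot h=o(|w|+h),$$
*where $J$ is symmetric and invertible and $\inf\gamma>0$. Then either $|w|+h$ decays exponentially, or $|w|=O(h)$.*

*Proof.* Let $w_+,w_-$ be the norms of the components of $w$ in the positive and negative eigenspaces of $J$. Multiply $h$ by a large constant and put $\Sigma=w_++w_-+h$. For some $\lambda>0$ and $\epsilon=\lambda/10$, at all late times,
$$\dot w_+\ge\lambda w_+-\epsilon\Sigma,\qquad \dot w_-\le-\lambda w_-+\epsilon\Sigma,\qquad|\dot h|\le\epsilon\Sigma .$$
If $w_+-w_--h$ were positive, its derivative would be at least $(\lambda-6\epsilon)w_+$, and it would grow without bound. Hence $w_+\le w_-+h$.

When $w_-\ge h$, we now have $\Sigma\le4w_-$, so $w_--h$ is nonincreasing. Thus $\{w_-\le h\}$ is forward invariant. If the curve enters this set, then $|w|=O(h)$. Otherwise $\dot w_-\le-(\lambda-4\epsilon)w_-$ and $\Sigma\le4w_-$ at all late times. ∎

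**Lemma B.3.** *Let a solution of (6) converge to $\bar\phi\in\mathcal S$. Either $|g|+|\phi-\bar\phi|$ decays exponentially, or*
$$|w|+|g|=O(t^{-3/2}),\qquad\sqrt t\,x(t)\to\xi\quad\text{with } f(\xi)>0. \tag{7}$$

*Proof.* Let $s$ be the top singular value of $v^\top u$, with right and left unit singular vectors $a,b$. Then $s=\langle ua,vb\rangle$, so
$$|\nabla f|^2=4\|vv^\top u\|^2+4\|uu^\top v\|^2\ge4s^2(|vb|^2+|ua|^2)\ge8s^3\ge cf^{3/2}.$$
The excess loss $\mathcal E=\mathcal L-\mathcal L(\bar\phi)\ge0$ thus satisfies $\mathcal E\le C|g|^{4/3}$. It follows that $\dot{\mathcal E}\le-c\mathcal E^{3/2}$ and $-\frac{d}{dt}\mathcal E^{1/4}\ge c|\dot\phi|$. Hence $|\phi-\bar\phi|=O(t^{-1/2})$.

Write $\bar G=G(\bar\phi)$. Apply Lemma B.2 to $\bar G_{ww}^{-1/2}w$ and $h=|x|^3$. In the exponential case, $g$ decays exponentially, and therefore so does $\phi-\bar\phi$. In the other case, $|w|+|g|=O(|x|^3)=O(t^{-3/2})$. Unless the trajectory is stationary, $|\dot x|\le C|x|^3$ then gives $|x|\ge ct^{-1/2}$.

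In this last case, set
$$\tilde x=x-\bar G_{xw}\bar G_{ww}^{-1}w,\qquad \Gamma=\bar G_{xx}-\bar G_{xw}\bar G_{ww}^{-1}\bar G_{wx}\succ0.$$
By (5), $G-\bar G=O(t^{-1/4})$, so $\dot{\tilde x}=-\Gamma\nabla f(\tilde x)+O(t^{-7/4})$. The curve $\xi=\sqrt t\,\tilde x$ is bounded and stays away from zero. With $\varepsilon=t^{-1/4}$, it satisfies
$$t\dot\xi=-\Gamma\nabla F(\xi)+O(\varepsilon),\qquad F(\xi)=f(\xi)-\tfrac14\xi^\top\Gamma^{-1}\xi .$$
In the time $\log t$, the polynomial $F(\xi)+K\varepsilon^2$ has derivative at most $-c(|\nabla F|+\varepsilon)^2$ for large $K$. Its gradient and the speed of $(\xi,\varepsilon)$ are both $O(|\nabla F|+\varepsilon)$. Kurdyka's inequality gives finite length, so $\xi$ converges to a nonzero critical point of $F$. There, Euler's identity gives $4f(\xi)=\frac12\xi^\top\Gamma^{-1}\xi>0$. ∎

**Proof of Theorem 1.** Apply Lemma A.3, and then Lemma B.3 in a chart centered at the limit. Since $Z$ is Lipschitz in the chart, Lemma B.1(c) gives
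$$\|Z_{sn}\|+\|Z_{ns}\|=O(|w|),\qquad \|Z_{nn}\|=f(x)^{1/2}+O(|w|).$$
The two alternatives follow, with $t\|Z_{nn}\|\to f(\xi)^{1/2}$ in the slow case. ∎

## C Proof of the Almost-Sure Theorem

We exclude four behaviors: convergence to a saddle, fast convergence to a minimizer violating (2), slow convergence to a minimizer, and temperature escape. Null sets refer to $\mathcal X$ until Section C.5.

### C.1 Forbidden cones

We use the following consequence of the Lebesgue density theorem. Suppose that differences of points of a set avoid an open cone, and that the cone contains a tangent vector at each point of the closure of the set. Then the closure has no density point, so it is null.

**Lemma C.1.** *Let $J$ be symmetric with a positive eigenvalue, and let $0<c_1\le C_1$. There are $\epsilon>0$ and $0<\mu<\lambda_{\max}(J)$ with the following property. If $\delta$ is bounded on $[T,\infty)$ and*
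$$|\dot\delta-G(t)J\delta|\le\epsilon|\delta|,\qquad c_1I\preceq G(t)\preceq C_1I,$$
*then $\delta(T)$ lies outside the cone $\{\langle\delta,J\delta\rangle>\mu|\delta|^2\}$.*

*Proof.* Put $\Theta=\langle\delta,J\delta\rangle-\mu|\delta|^2$. Since $\langle\delta,J\delta\rangle\le C|J\delta|^2$, positivity of $\Theta$ implies $|\delta|\le C\mu^{-1/2}|J\delta|$. In that case,
$$\dot\Theta\ge(2c_1-C\sqrt\mu-C\epsilon/\mu)\,|J\delta|^2\ge c\,\Theta,$$
provided $\mu$ and then $\epsilon$ are chosen small. A positive $\Theta$ would grow without bound. ∎

### C.2 Saddles and fast convergence

**Proposition C.2.** *Fix a chart from Lemma B.1. The following sets of initial states are null.*

*(a) Those converging to a point of $\mathcal S$, if $\Lambda$ has a negative eigenvalue.*

*(b) Those converging fast to a point of $\mathcal S$, if $\Lambda\succ0$ and $x$ has positive dimension.*

*Proof.* Let $E_T$ be the set of positions at time $T$ of such trajectories that, for all $t\ge T$, stay in the chart and satisfy
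$$\text{(a)}\quad |x|^2\le t^{-1/2},\ \ |g|\le t^{-5/4};\qquad\qquad\text{(b)}\quad |x|^2+|g|\le t^{-3}.$$
By Lemma B.3, each trajectory in question qualifies for all large $T$. By Lemma A.2(i), it suffices to show that $E_T$ is null for large integers $T$.

**Step 1 (separation).** For two distinct qualifying trajectories, put $\delta=\phi-\phi^\dagger$, $\ell=\log(1/|\delta|)$, and $J=\operatorname{diag}(-\Lambda,0,0)$. By (5) and (6),
$$\dot\delta=G(\phi^\dagger)J\delta+O(h|\delta|),\qquad h=|x|^2+|x^\dagger|^2+|g|\,\ell. \tag{8}$$
Thus $\dot\ell\le C+Ct^{-5/4}\ell$. If $|\delta(T)|\ge e^{-n}$, Grönwall's inequality gives
$$\ell(t)\le\kappa(n+Ct),\qquad\kappa=\exp(4CT^{-1/4}). \tag{9}$$
Fix $T$ so large that $\kappa(D-1)<D$, and put $T_n=n^{9/10}$. As $n\to\infty$, uniformly over these pairs, (9) gives $\sup_{t\ge T_n}h\to0$ in case (a) and $\int_{T_n}^\infty h\to0$ in case (b).

**Step 2 (one coordinate is redundant).** We claim that, for a fixed linear projection $\pi$ of rank less than $D$ and all large $n$,
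$$|\delta(T_n)|\le C\,|\pi\delta(T_n)|. \tag{10}$$
In case (a), apply Lemma C.1 to (8), and project along a top eigenvector of $J$.

In case (b), change $w$ linearly so that $\Lambda=I$. Then
$$\frac d{dt}|\delta_w|\le-c|\delta_w|+Ch|\delta|,\qquad |\dot\delta|\le C|\delta_w|+Ch|\delta|.$$
The length $I_n=\int_{T_n}^\infty|\dot\delta|$ is finite. Integrating the two inequalities gives
$$I_n\le C|\delta_w(T_n)|+o(1)\big(|\delta(T_n)|+I_n\big).$$
Since $\delta_x\to0$, we have $|\delta_x(T_n)|\le I_n$. So (10) holds with $\pi$ deleting the $x$ coordinates.

**Step 3 (counting).** Take an $e^{-n}$-separated subset of $E_T$, flow it to time $T_n$, and apply $\pi$. By (9) and (10), the image is bounded and $e^{-(\kappa+o(1))n}$-separated, in dimension at most $D-1$. The subset therefore has at most $e^{(\kappa(D-1)+o(1))n}$ points. Taking a maximal such subset covers $E_T$ by balls of radius $e^{-n}$ whose total volume tends to zero. ∎

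### C.3 Slow convergence to a minimizer

**Proposition C.3.** *In a chart with $\Lambda\succ0$, the initial states of slow trajectories converging to a point of $\mathcal S$ form a null set.*

*Proof.* Normalize $\Lambda=I$.

**Step 1 (localization).** Along a slow trajectory, $\|Z_{ss}\|\ge c$ and $\|Z_{nn}\|\ge c/t$, while the other two blocks are $O(t^{-3/2})$. Hence $\sigma_2(Z)\ge c/t$. This gives $\varsigma\ge c/t$, and so $t|g|\chi\to0$.

Fix $\phi_0\in\mathcal S$ and $\xi_0$ with $f(\xi_0)>0$, and write $\bar G=G(\phi_0)$. For $\epsilon>0$ and an integer $T\ge1/\epsilon$, consider trajectories that stay in the chart and satisfy
$$\|G(\phi)-\bar G\|\le\epsilon,\qquad|\sqrt t\,x-\xi_0|\le\epsilon,\qquad t|g|\chi\le\epsilon\qquad(t\ge T). \tag{11}$$
We show that their positions at time $T$ form a null set when $\epsilon$ is small in terms of $(\phi_0,\xi_0)$. This suffices: by (7) and the Lindelöf property, countably many such families contain all the slow trajectories in question, and Lemma A.2(i) applies.

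**Step 2 (negative curvature).** The identity
$$f\big((1+s)u,(1-s)v\big)=(1-s^2)^2f(u,v)$$
shows that $\nabla^2f(\xi_0)$ has a negative eigenvalue. Use the subscript $o$ for the coordinates $(x,z)$, and let $H=\operatorname{diag}(\nabla^2f(\xi_0),0)$.

Let $\delta$ be the difference of two trajectories satisfying (11). By (5) and the homogeneity of $f$,
$$\dot\delta=-\bar G\,(\delta_w,\ t^{-1}H\delta_o)+O(\epsilon)\big(|\delta_w|+|\delta|/t\big).$$
Put
$$\Gamma=\bar G_{oo}-\bar G_{ow}\bar G_{ww}^{-1}\bar G_{wo},\qquad \beta=\Gamma^{-1/2}(\delta_o-\bar G_{ow}\bar G_{ww}^{-1}\delta_w),\qquad \omega=t|\delta_w|.$$
Since $1/t\le\epsilon$, for small $\epsilon$ we obtain
$$t\dot\beta=-\Gamma^{1/2}H\Gamma^{1/2}\beta+O(\epsilon)(\omega+|\beta|),\qquad\dot\omega\le-c_0\omega+C_0|\beta|,$$
with constants independent of $\epsilon$ and $T$.

**Step 3 (polynomial instability).** Split $\beta=\beta_-+\beta_+$ along the negative and nonnegative eigenspaces of $\Gamma^{1/2}H\Gamma^{1/2}$. The first space is nonzero. Let its eigenvalues be at most $-\lambda<0$. Consider the region
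$$|\beta_+|<|\beta_-|,\qquad\omega<(3C_0/c_0)\,|\beta_-|. \tag{12}$$
On its closure, for small $\epsilon$,
$$t\frac d{dt}|\beta_-|\ge\tfrac23\lambda|\beta_-|,\qquad t\frac d{dt}|\beta_+|\le\tfrac13\lambda|\beta_-|.$$
Moreover, $\dot\omega<0$ when $\omega=(3C_0/c_0)|\beta_-|>0$. Thus (12) is forward invariant, and inside it $|\beta_-|\ge ct^{2\lambda/3}$. This is impossible because $\delta$ is bounded.

At time $T$, all differences therefore avoid the nonempty open cone (12). The positions form a null set. ∎

### C.4 Exclusion of temperature escape

**Proposition C.4.** *The set of initial states with $\tau\to\infty$ is null.*

*Proof.* Write $W=(W_A,W_B)$, $\eta=1/\tau$, $K_A=W_A\Sigma_xW_A^\top$, and $K_B=W_B\Sigma_yW_B^\top$. Then
$$\mathcal L=\eta^2a-2\eta b,\qquad a=\frac{\operatorname{tr}(K_AK_B)}{(N_AN_B)^2},\qquad b=\frac{\langle M,\Sigma_{yx}\rangle}{N_AN_B}.$$
As in Anonymous (2026, Appendix C), change time by $ds=\eta\,dt$. With $p=\eta a-b$,
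$$W'=2\nabla b-\eta\nabla a,\qquad\eta'=-2\eta^3p. \tag{13}$$
On an escaping trajectory, $\mathcal L\ge0$ by Lemma A.3, so $p\ge\eta a/2$. Since $|\eta'|\le C\eta^3$, we have $s\to\infty$ and $\eta\ge c(1+s)^{-1/2}$.

**Step 1 (a region where volume cannot shrink).** Let $\operatorname{Lap}$ denote the Euclidean Laplacian, and set
$$\Xi=\frac{\operatorname{Lap}N_A}{N_A}+\frac{\operatorname{Lap}N_B}{N_B}.$$
For $d\ge2$, $\operatorname{Lap}N_A=(d-1)\,\mathbb E[|X|^2/|W_AX|]$. This is positive, lower semicontinuous, and infinite at rank one. For $d=1$, it is smooth and positive because $d_1\ge2$. In either case, $\Xi\ge c$ on $\mathcal M$.

The functions $a,b$ are homogeneous of degree zero in each encoder, so their Laplacians on $\mathcal M$ equal the Euclidean ones. Since $bN_A$ is linear in $W_A$ and $bN_B$ is linear in $W_B$,
$$\operatorname{Lap}b=-b\,\Xi+O(|\nabla b|).$$
Direct differentiation gives $\operatorname{Lap}a=-2a\,\Xi+O(1)$. For $\eta<1$, the divergence of (13) in the variables $(W,\eta)$ is therefore $2p\,\Xi+O(|\nabla b|+\eta)$. For large $K$, it is nonnegative on the open set
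$$\mathcal O=\{\eta<1,\ p>0,\ p\,\Xi>K(|\nabla b|+\eta)\}.$$

Take a compact set of escaping states whose forward orbits stay in $\mathcal O$. By Dini's theorem, $\eta\to0$ uniformly on it, so the volume of its image tends to zero. By Lemma A.2(ii), the set is null. Inner regularity and Lemma A.2(i) now show that escaping trajectories which eventually stay in $\mathcal O$ start from a null set.

**Step 2 (the signal is of order $\eta$).** The nonnegative quantity $\eta a-2b$ has derivative $-|W'|^2+a\eta'\le-|W'|^2$. Hence $b\to b_*\le0$ and $W'\in L^2$. As $W'$ is uniformly continuous, it tends to zero, and so does $\nabla b$. If $b_*<0$, the trajectory eventually stays in $\mathcal O$. We may therefore assume $b_*=0$.

Define the symmetric operator $JW=(W_B\Sigma_{yx},\,W_A\Sigma_{yx}^\top)$, which has a positive eigenvalue. Let $\Pi_0$ project orthogonally onto $\ker J$. Put $y=W-\Pi_0W$ and $\gamma=2/(N_AN_B)$. Then
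$$b=\tfrac\gamma4\langle y,Jy\rangle,\qquad2\nabla b=\gamma Jy-2b\,(R_A/N_A,\ R_B/N_B). \tag{14}$$
Thus $y\to0$ and $y'=\gamma Jy+O(|y|^2+\eta)$. Apply Lemma B.2 on the range of $J$, with $h=\eta$. Since $\eta$ does not decay exponentially,
$$|y|+|\nabla b|=O(\eta),\qquad b=O(\eta^2).$$

**Step 3 (the limit set).** Introduce a second time by $ds_1=\eta\,ds$. It also tends to infinity, and
$$\frac{d}{ds_1}\Big(a-\frac{2b}\eta\Big)=-\Big|\frac{dW}{ds_1}\Big|^2+\frac{2b}{\eta^2}\frac{d\eta}{ds_1}.$$
The last term is integrable because $\eta$ is monotone. So $a\to a_*$, and $dW/ds_1$ is bounded and square integrable. By (14),
$$\Pi_0\frac{dW}{ds_1}=-\Pi_0\nabla a+O(\eta).$$
Since $\Pi_0\nabla a$ is uniformly continuous in $s_1$, it tends to zero.

We claim that $a_*>0$. Otherwise $M\to0$. By (4),
$$\Big(\tfrac12\|Q\|^2\Big)'=(\tau^2)'\,\big[\operatorname{tr}(W_AW_A^\top\mathcal Q_A)+\operatorname{tr}(W_BW_B^\top\mathcal Q_B)+O(\|M\|)\big].$$
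Both traces are positive and continuous on the compact set $\mathcal M$. Since $\tau\uparrow\infty$, the matrix $Q$ would be unbounded, contradicting norm conservation.

**Step 4 (distance from rank one).** Let $d\ge2$. At a limit point of $W$ with $\operatorname{rank}W_A\ge2$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K_A$. Let $e$ be a unit eigenvector for $\lambda_2>0$. The direction $(ee^\top W_A,0)$ lies in $\ker J$, so the derivative of $a$ along it vanishes. After division by $\lambda_2$, this reads
$$e^\top K_Be=a_*N_AN_B^2\ \mathbb E\frac{\zeta_2^2}{(\sum_j\lambda_j\zeta_j^2)^{1/2}},$$
with $\zeta$ standard Gaussian. The left side is bounded. The expectation tends to infinity as $\lambda_2\to0$, uniformly for bounded $\lambda_1$.

On the limit set, $\sigma_2(W_A)$ therefore takes values in $\{0\}\cup[c,\infty)$, and the same holds for $W_B$. The limit set is connected, so either $\varsigma\to0$ or $\liminf\varsigma>0$. In the first case, $\Xi\to\infty$, $p\ge c\eta$, and $|\nabla b|=O(\eta)$. The trajectory then eventually stays in $\mathcal O$.

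**Step 5 (the remaining trajectories).** All remaining trajectories, including those with $d=1$, satisfy $(|y|+\eta)\chi\to0$. Fix a small $\epsilon$ and an integer $s_0$. Consider those with $(|y|+\eta)\chi\le\epsilon$ for $s\ge s_0$.

Let $\delta$ be the difference of two of them in the coordinates $(W,\eta/\epsilon)$, and extend $J$ by zero. Equations (5), (13), and (14) give
$$\delta'=\gamma J\delta+O(\epsilon)|\delta|,$$
with a constant independent of $\epsilon$. By Lemma C.1, $\delta(s_0)$ avoids a fixed open cone around a top unit eigenvector of $J$.

That eigenvector has inner product $O(|y|)$ with each of the normals $(W_A,0)$ and $(0,W_B)$. For small $\epsilon$, its tangential projection therefore lies in the cone. The positions at time $s_0$ form a null set, and Lemma A.2(i) completes the proof. ∎

### C.5 Completion of the proof

**Proof of Theorem 2.** Call a critical point *saturated* if it is a global minimizer and the coordinate $x$ of Lemma B.1 has dimension zero. At a global minimizer, $k=\min(d,r)$, and
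$$\dim x=\big((d-r)_+-q_A-q_B\big)\big(d_1+d_2-2r-q_A-q_B\big).$$
Both factors are nonnegative. A global minimizer is thus saturated exactly when (2) holds.

Near a saturated point, the excess loss is $\frac12w^\top\Lambda w$ with $\Lambda\succ0$. A trajectory in the chart has exponentially decaying $w$ and length at most $C|w(0)|$. All sufficiently close states therefore converge exponentially to saturated points with the same nuisance ranks. Consequently, the set $\mathcal N$ of states that do not converge to a saturated point is closed and invariant.

**Step 1 ($\mathcal N$ is null in $\mathcal X$).** By Lemma A.3 and Proposition C.4, it suffices to consider convergent trajectories. For each pair $(q_A,q_B)$, cover the unsaturated critical points with these ranks by countably many charts centered at such points. A critical point in a chart has $w=0$. If it has the same nuisance ranks as the center, Lemma B.1(c) places it in $\mathcal S$. Propositions C.2 and C.3 cover every such chart.

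**Step 2 (fixed initial temperature).** At a point of the slice $\{\tau=\tau_0\}$ with $\varsigma>0$ and $\Delta\ne0$, the field is locally Lipschitz and transverse to the slice. The flow then gives a bi-Lipschitz product chart. By invariance and Fubini's theorem, $\mathcal N$ meets this part of the slice in a null subset of $\mathcal M$.

The set $\{\varsigma=0\}$ is null by Lemma A.1. It remains to treat the zeros of $\Delta=2\eta^2a-2\eta b$.

For $d\ge2$, the function $O\mapsto\Delta(OW_A,W_B,\tau_0)$ is a polynomial on the connected group $SO(d)$. Its Haar mean is $2\alpha^2\operatorname{tr}K_A\operatorname{tr}K_B/d>0$, so its zero set is null. Rotation invariance of the measure on $\mathcal M$ and Fubini's theorem give the claim.

For $d=1$, $\Delta$ is analytic on the connected manifold $\mathcal M$ and is positive wherever $b\le0$. Its zero set is again null.

Almost every initial encoder pair thus converges exponentially to a saturated point. The Eckart–Young theorem gives the limiting loss, and gives $\bar Z=\mathsf C$ when $d\ge r$. This proves (i)–(iii). ∎

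## D Sharpness

**Proof of Proposition 4.** (i) Choose $[F_0\ F_A\ F_B]$ with orthonormal columns in $\mathbb R^d$ and block widths $r,q_A,q_B$. Let $\mathsf C_s=\operatorname{diag}(\rho_1,\dots,\rho_r)$. For $\epsilon>0$, define
$$W_AL_x=c_A[\,\epsilon F_0\mathsf C_s^{1/2}\ \ F_A\ \ 0\,],\qquad W_BL_y=c_B[\,\epsilon F_0\mathsf C_s^{1/2}\ \ F_B\ \ 0\,],$$
where $c_A,c_B>0$ enforce the prescribed norms. At $\tau=c_Ac_B\epsilon^2/(N_AN_B)$, we have $Z=\mathsf C$. This state is saturated and has the desired ranks.

As $\epsilon\to0$, one of $c_A,c_B$ stays bounded and the other is $O(1/\epsilon)$. By continuity, $\tau$ takes every sufficiently small positive value. By Section C.5, each of these states has a neighborhood in $\mathcal X$ on which the limiting nuisance ranks are the same.

(ii) Take $d=d_1=d_2=2$, $\Sigma_x=\Sigma_y=I$, $\Sigma_{yx}=\operatorname{diag}(\rho,0)$ with $0<\rho\le1$, and $C_A=C_B=1$. By symmetry and uniqueness, the set $W_A=W_B=\operatorname{diag}(s,n)$ is invariant. Start in it with $n\ne0$ and negative loss, which is possible for small $n$.

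By Lemma A.3, temperature is bounded. Theorem 1 gives $Z_{nn}=\alpha n^2\to0$, so $n\to0$. Equations (3) and (5) give
$$|\dot n|\le C|n|\,\big(n^2+|\Delta|\log(1/|n|)\big)$$
for small $|n|$, and uniqueness prevents $n$ from reaching zero in finite time. If the trajectory were fast, $n^2$ and $|\Delta|$ would be integrable. Then $\log\log(1/|n|)$ would stay bounded on a tail, contradicting $n\to0$. The trajectory is therefore slow. ∎
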